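# Axis-Aligned Projective Clustering with Corrupted Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering by $k$ axis-aligned $j$-flats when each point may also discard its $t\ge1$ worst coordinates and may have $m$ missing ones. Let $p=j+m+2t$. For every fixed power $z\ge 1$, the total sensitivity of $n$ arbitrary real points is at most $(C_zk)^{p+1}\log n$ in every dimension. For fixed $p$ and large $n$, its worst-case order is exactly $k^{p+1}\log n/\log k$. A corrupted entry thus adds two to the exponent of $k$, while a free or missing entry adds one. We deduce coresets whose size does not depend on the dimension. Their exponential dependence on $t$ is necessary even for one center. For point centers, this dependence has a threshold: it persists if the budget $t$ is relaxed by any constant factor below two, and it becomes quadratic for any constant factor above two.

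## 1 Introduction

Clusters in high-dimensional data often appear only after some coordinates are set aside. In axis-aligned projective clustering, each *cluster* chooses $j$ coordinates to ignore (Aggarwal et al., 1999; Anonymous, 2026). In clustering with missing values, each point arrives with up to $m$ coordinates marked as unusable (Braverman et al., 2021). A third possibility is that some entries are wrong and nobody has marked them. Each *point* must then choose what to ignore, and its choice depends on the solution being evaluated.

We treat the three possibilities together. Write $\|v\|_{-U}$ for the Euclidean norm of $v$ after deleting the coordinates in $U$. An axis-aligned $j$-flat $F=(a,J)$ passes through $a\in\mathbb R^d$ and is free on a set $J$ of $j$ coordinates. The input is a multiset $X$ of $n\geq2$ points in $\mathbb R^d$. Each $x\in X$ has a set $M_x$ of at most $m$ missing coordinates. For a query $Q=(F_1,\dots,F_k)$ and a fixed $z\ge1$, define

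$$\delta_t(x,F)=\min_{|Z|\le t}\|x-a\|_{-(J\cup M_x\cup Z)},\qquad \phi_Q(x)=\min_{i\le k}\delta_t(x,F_i)^z .$$

Throughout, $t\ge1$, $j,m\ge0$ and $d>j+m+t$. The case $j=m=0$ covers $k$-median and $k$-means with $t$ corrupted entries per point.

Let $\phi_Q(X)=\sum_x\phi_Q(x)$, with weights included when the set is weighted. An $\epsilon$-coreset is a nonnegatively weighted subset $C$ with $\phi_Q(C)\in(1\pm\epsilon)\phi_Q(X)$ for all $Q$. The sensitivity of $x$ is $\sigma_X(x)=\sup_Q\phi_Q(x)/\phi_Q(X)$, where $0/0=0$. The total sensitivity is $S(X)=\sum_x\sigma_X(x)$.

We know of no coreset designed for this objective, but one follows from Anonymous (2026). That paper shows that $k$ axis-aligned $j$-flats have worst-case total sensitivity $\Theta(k^{j+1}\log n/\log k)$ for fixed $j\geq 2$ and large $n$. When $m=0$, $\delta_t(x,F)$ is the distance to a union of $\binom{d-j}{t}$ axis-aligned $(j+t)$-flats. This gives $S(X)=O((kd^t)^{j+t+1}\log n)$ for fixed $j$ and $t$. The bound is quadratic in $d$ already for one center and one corrupted entry.

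We therefore ask: is the sensitivity still independent of the dimension when points, as well as clusters, choose their coordinates? The answer is yes, but the exponent $j+t+1$ suggested by the reduction is wrong in high dimension.

**Our Results.** Put $p=j+m+2t$.

**Theorem 1** (Informal statements of Theorems 4 and 8 and Lemmas 9 and 10). *Every input satisfies $S(X)\le(C_zk)^{p+1}\log n$ and has an $\epsilon$-coreset of size $\widetilde O((C_zk)^{p+2}\epsilon^{-2}\log n)$. For fixed $p$, $k\ge2$ and $n\ge(21k)^{2p+4}$, the largest total sensitivity of at most $n$ points, over all dimensions, is*

$$\Theta_{p,z}\!\left(k^{\,j+m+2t+1}\,\frac{\log n}{\log k}\right).$$

*For fixed $k$, $j=m=0$ and large $n$, it is $2^{\Theta(t)}\log n$. Both lower bounds also hold for the size of a $1/4$-coreset.*

| Regime | Via Anonymous (2026) | This paper |
|---|---|---|
| fixed $j,t$; $m=0$ | $O((kd^t)^{j+t+1}\log n)$ | $\Theta(k^{j+2t+1}\log n/\log k)$ |
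| fixed $j,m,t$; $m\geq 1$ | not covered | $\Theta(k^{j+m+2t+1}\log n/\log k)$ |
| fixed $k$; $j=m=0$ | $d^{O(t^2)}\log n$ | $2^{\Theta(t)}\log n$ |

Table 1: Worst-case total sensitivity for fixed $z$ and large $n$.

The exponent counts the ways in which a query can tell points apart. It gains one factor of $k$ from the cluster, one from the *value* of each free entry, and one from the *position* of each missing entry. A corrupted entry has both a position and a value.

The exponential dependence on $t$ contrasts with the uncorrupted problem, whose sensitivity is polynomial in $j$ for fixed $k$. Our second result shows how much slack removes it. Informally, an $(\epsilon,t')$-coreset compares costs under budget $t$ with costs under a larger budget $t'$. Solving on the coreset we construct gives nearly the optimal budget-$t$ cost, provided $t'$ entries per point may be discarded. Appendix C has the definition and proofs.

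**Theorem 2** (Informal versions of Theorems 13 and 15). *Let $j=m=0$ and fix $\gamma\in(0,1]$. If $t'\ge(2+\gamma)t$, there are $(\epsilon,t')$-coresets of size $\widetilde O((k+1)^{O(1/\gamma^2)}t^2\epsilon^{-2}\log n)$. If $t\le t'\le(2-\gamma)t$, size $e^{\gamma^2t/8}$ can be necessary, even with $k=1$ and $\log n=O(t)$.*

Three matters remain open. Our upper and lower bounds on coreset size differ by a factor $\widetilde O(k)$ for fixed $p$ and $\epsilon$. The case $t'=(2\pm o(1))t$ is not settled. Finally, the construction behind Theorem 1 takes polynomial time only for fixed $k$ and $p$, and Theorem 2 is an existence statement.

### 1.1 Other Related Work

Corrupted entries are called cellwise outliers in statistics (Farcomeni, 2014; Raymaekers & Rousseeuw, 2023). Coresets for robust clustering discard whole points instead (e.g., Jiang & Lou, 2025). Har-Peled & Mahabadi (2017) study nearest-neighbor search under $\delta_t$, also with a relaxed budget. For missing values alone, Braverman et al. (2021) give $k$-means coresets of size $(mk)^{O(\min\{m,k\})}(\epsilon^{-1}d\log n)^2$.

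When $j=m=0$, a query of cost zero is a cover by $k$ Hamming balls of radius $t$. Alon et al. (2024) show that, over any alphabet, $2^{t+1}$ suitably chosen points determine which single balls contain a given set. This is the zero-cost, one-center case of our question. Eiben et al. (2021) use sunflowers to kernelize covering by $k$ balls for binary data. Neither work treats sums of real-valued distances.

## 2 Preliminaries

**Notation.** Let $\operatorname{tail}_h(v)=\min_{|U|\le h}\|v\|_{-U}$. "Largest entries" refers to absolute value, with ties broken by index. The constant $C_z$ depends only on $z$ and may change between statements. The notation $\widetilde O$ hides powers of the logarithm of its argument.

A *local instance* is an input $Y$ with the following structure. There is a common $j$-set $J_0$, and each $y\in Y$ has a $t$-set $Z_y$ disjoint from $J_0\cup M_y$. The point $y$ vanishes outside $J_0\cup Z_y$.

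The following is the projection argument of Varadarajan & Xiao (2012a), in the form used by Anonymous (2026).

**Lemma 3.** *Let $Q_0$ have cost at most $\alpha\geq 1$ times the optimum. There is a map $\pi$ sending each cluster $X_c$ of $Q_0$ to a translate of a local instance such that, for $x\in X_c$,*

$$\sigma_X(x)\le 2^{2z-1}\alpha\,\sigma_{\pi(X_c)}(\pi x)+2^{z-1}\alpha\,\frac{\phi_{Q_0}(x)}{\phi_{Q_0}(X)} .$$

*Proof.* Let $(a_0,J_0)$ be the flat of $X_c$. Choose an optimal discarded set $Z_x$ of size $t$, disjoint from $J_0\cup M_x$. Let $\pi x$ agree with $x$ on $J_0\cup Z_x$ and with $a_0$ elsewhere, and give it the missing set $M_x$. Then $\|x-\pi x\|_{-M_x}^z=\phi_{Q_0}(x)$.

For every $Q$, the triangle inequality gives $\phi_Q(x)\le2^{z-1}(\phi_Q(\pi x)+\phi_{Q_0}(x))$. The same holds with $x$ and $\pi x$ exchanged inside $\phi_Q$. Summing the exchanged inequality gives $\phi_Q(\pi(X_c))\le2^z\alpha\,\phi_Q(X)$. Now divide the first inequality by $\phi_Q(X)$. ∎

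## 3 Upper Bounds on Sensitivity and Coreset Size

We encode each point of a local instance by at most $p$ tokens, so that a query acts like a ban on $O(kp)$ classes of tokens. This reduction is proved here. The counting and sampling lemmas are proved in Appendix A.

### 3.1 From global to local sensitivity

**Theorem 4.** *Every input satisfies $S(X)\le\Sigma$, where*

$$\Sigma=C_z\,p^{z/2}e^t\,k\cdot\min\left\{(47k)^p(1+\ln n),\ (16kp)^p\Big(1+\frac{\ln n}{\ln 16k}\Big)\right\}.$$

By Lemma 3 with $\alpha=1$, it suffices to bound $S(Y)$ for a local instance $Y$. We first apply color coding (Alon et al., 1995). Give each coordinate outside $J_0$ an independent uniform color $\chi(s)\in[t]$, and give each coordinate of $J_0$ a private color.

Call $y$ *rainbow* if $Z_y$ receives all $t$ colors. This has probability $t!/t^t\ge e^{-t}$. Let $Y_\chi$ consist of the rainbow points. Removing points cannot lower the sensitivities of those that remain, so

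$$S(Y)\le e^t\,\mathbb E_\chi S(Y_\chi).\tag{1}$$

### 3.2 Local sensitivity through tokens

A *token system* consists of $n$ points, each carrying at most $p$ tokens, and a finite sequence of partitions of the tokens, each refining the previous one. A *ban* is a collection of at most $q$ classes from one of the partitions. A point *survives* the ban if none of its tokens lies in a banned class. Let $\kappa(x)$ be the least number of survivors of a ban that $x$ survives.

**Lemma 5.** *If $q\ge2p\geq 2$, then*

$$\sum_x\frac1{\kappa(x)}\le\min\left\{\binom{p+q}{p}(1+\ln n),\ 3q^p\Big(1+\frac{\ln n}{\ln(q/p)}\Big)\right\}.$$

Give each $y\in Y_\chi$ these tokens:

- the position token $(\mathrm{miss},s)$ for each $s\in M_y$;
- the position token $(\mathrm{bad},s)$ for each $s\in Z_y$;
- the value token $(\chi(s),y_s)$ for each $s\in(J_0\setminus M_y)\cup Z_y$.

There are at most $p$ tokens, and at most one value token of each color. At scale $\theta\in2^{\mathbb Z}$, each position token forms its own class. Two value tokens share a class if they have the same color and their values lie in the same cell $[i\theta,(i+1)\theta)$, $i\in\mathbb Z$. On the tokens that occur, these partitions form a finite chain. Take $q=16kp$.

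**Lemma 6.** *Every $x\in Y_\chi$ satisfies $\sigma_{Y_\chi}(x)\le(12\sqrt p)^z/\kappa(x)$.*

*Proof.* Fix flats $F_i=(a_i,J_i)$ with $r=\min_i\delta_t(x,F_i)>0$. We may assume that $a_i$ vanishes on $J_i$. Choose $\theta\in2^{\mathbb Z}$ with $r/(12\sqrt p)<\theta\le r/(6\sqrt p)$. It suffices to find a ban that $x$ survives and whose survivors $y$ all satisfy $\delta_t(y,F_i)\ge\theta$ for every $i$.

Let $H_i$ hold the positions of the $p$ largest entries of $a_i$. Put $W=J_0\cup Z_x\cup\bigcup_i(J_i\cup H_i)$, so that $|W|\le3kp$. At scale $\theta$, ban the following classes.

1. Ban $(\mathrm{miss},s)$ for $s\in W\setminus M_x$, and $(\mathrm{bad},s)$ for $s\in W\setminus Z_x$.
2. For each $s\in(J_0\setminus M_x)\cup Z_x$ and each $v\in\{0,a_{1,s},\dots,a_{k,s}\}$ with $|x_s-v|\ge3\theta$, ban the at most five cells of color $\chi(s)$ that meet $(v-2\theta,v+2\theta)$.

At most $6kp+5(k+1)p\le q$ classes are banned. The cells in rule 2 lie inside $(v-3\theta,v+3\theta)$, so $x$ survives. Now fix a survivor $y$ and an index $i$.

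Suppose first that $\operatorname{tail}_p(a_i)\ge\theta$. For any $Z$ with $|Z|\le t$,

$$\|y-a_i\|_{-(J_i\cup M_y\cup Z)}\ge\|a_i\|_{-(J_0\cup Z_y\cup M_y\cup Z)}\ge\operatorname{tail}_p(a_i)\ge\theta ,$$

as required.

Suppose instead that $\operatorname{tail}_p(a_i)<\theta$. Outside $W$ we then have $x_s=0$ and $|a_{i,s}|<\theta$. Hence

$$D=\{s\notin J_i\cup M_x:|x_s-a_{i,s}|\ge4\theta\}$$

is contained in $W$. If $|D|\le t$, then discarding $D$ would give

$$\delta_t(x,F_i)^2<16\theta^2|H_i\cup J_0\cup Z_x|+\theta^2\le(32p+1)\theta^2<r^2,$$

which is impossible. So $|D|\ge t+1$. By rule 1, $D$ is also disjoint from $M_y$.

To each $s\in D$ we assign a coordinate $s'\notin J_i\cup M_y$ with $|y_{s'}-a_{i,s'}|\ge\theta$.

- If $s\notin J_0\cup Z_x$, rule 1 gives $s\notin Z_y$. Thus $y_s=0=x_s$, and we take $s'=s$.
- If $s\in J_0$ or $s\in Z_x\cap Z_y$, rule 2 with $v=a_{i,s}$ gives $|y_s-a_{i,s}|\ge2\theta$. We take $s'=s$.
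- If $s\in Z_x\setminus Z_y$ and $|a_{i,s}|\ge\theta$, then $y_s=0$, and we take $s'=s$.
- If $s\in Z_x\setminus Z_y$ and $|a_{i,s}|<\theta$, then $|x_s|>3\theta$. Let $s'$ be the element of $Z_y$ with the color of $s$. Since $x$ is rainbow, $s'\notin Z_x$, so rule 1 gives $s'\notin W$. Thus $s'\notin J_i$ and $|a_{i,s'}|<\theta$. Rule 2 with $v=0$ gives $|y_{s'}|\ge2\theta$.

The coordinates from the last case lie outside $W$ and have distinct colors, so the assignment is injective. Discarding $t$ coordinates leaves at least one assigned coordinate, and therefore $\delta_t(y,F_i)\ge\theta$. ∎

Theorem 4 follows from Lemmas 3, 5 and 6, inequality (1), and the estimate $\binom{p+16kp}{p}\le(17ek)^p\le(47k)^p$.

### 3.3 From sensitivity to coreset size

A VC-dimension argument would bring $d$ back into the bound, so we use approximate covers. The truncation in the next lemma is needed only in Appendix C.

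**Lemma 7.** *Let $v_x>0$ be scores with sum $V\ge1$, and let $\epsilon\in(0,1/2)$. Draw $N\geq C_zVkp^2\epsilon^{-2}\log^3(Vkp/\epsilon)$ points independently with probabilities $v_x/V$. Form $C$ by giving each draw weight $V/(Nv_x)$. With probability at least $0.9$, we have $|g(C)-g(X)|\le\epsilon$ for every function*

$$g(x)=\min\{v_x,\phi_Q(x)/\lambda\},\qquad Q\text{ a query},\ \lambda>0,$$

*that satisfies $g(X)\le1$.*

Take $v_x=\sigma_X(x)+1/n$ and $\lambda=\phi_Q(X)$, so that no truncation occurs. Queries of cost zero are preserved by every subset. This proves the size bound below, and Appendix A.4 proves the algorithmic claim.

**Theorem 8.** *For $\epsilon\in(0,1/2)$, every input has an $\epsilon$-coreset of size $O_z(\Sigma\,kp^2\epsilon^{-2}\log^3(\Sigma/\epsilon))$. For fixed $k$ and $p$ and rational input, a coreset of this order can be computed in randomized polynomial time.*

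## 4 Lower Bounds on Sensitivity and Coreset Size

The first construction fixes the exponent of $k$, and the second fixes the dependence on $t$. Both hold for all $z\ge1$ and are proved in Appendix B.

**Lemma 9.** *Let $k\ge2$, $\nu=1+\lfloor(k-2)/(p+2)\rfloor$ and $T\ge1$. There is an input of at most $\nu^{p+1}(20\nu+1)^T$ points in dimension $2+j+(m+t)\nu$ with $S(X)\ge\frac{10}{11}\nu^{p+1}T$. Every $1/4$-coreset for it has at least $\nu^{p+1}T$ points.*

For fixed $p$ we have $\nu=\Theta_p(k)$. If $n\ge(21k)^{2p+4}$, we may take $T=\lfloor\ln n/(2\ln21k)\rfloor$. This matches the second bound of Theorem 4.

**Lemma 10.** *Let $j=m=0$, $k\ge1$ and $T\ge1$. There is an input of at most $(k+1)^{t-1}21^T$ points in $\mathbb R^{t+1}$ with $S(X)\ge\frac{10}{11}(k+1)^{t-1}T$. Every $1/4$-coreset for it has at least $(k+1)^{t-1}T$ points.*

Together with the first bound of Theorem 4, this gives $2^{\Theta(t)}\log n$ for fixed $k$.

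## A Proofs for the Upper Bounds

### A.1 Proof of Lemma 5

*First bound.* We extend the algebraic proof of the skew Bollobás inequality (Lovász, 1977; Frankl, 1982) to a chain of partitions.

Pad every point to exactly $p$ tokens with copies of a dummy token, whose class is never banned. Attach an indeterminate $\xi_c$ to each class $c$, and work over the field of rational functions in these indeterminates. If the tokens of $x$ lie in classes $c_1,\dots,c_p$ of the $h$th partition, put

$$P_h(x)=\prod_{l=1}^p\Big(\sum_{i=0}^q\xi_{c_l}^{\,i}\,U_i\Big).$$

This is a form of degree $p$ in $U_0,\dots,U_q$, so it lies in a space of dimension $\binom{p+q}p$.

Given a ban $\mathcal B$ at level $h$, let $U_i$ be the coefficient of $\xi^i$ in $\prod_{b\in\mathcal B}(\xi-\xi_b)$. This evaluation is a linear functional. It sends $P_h(x)$ to $\prod_{l,b}(\xi_{c_l}-\xi_b)$, which is nonzero exactly when $x$ survives. So if the ban has a survivor, it has one in every set of points whose forms span all the $P_h(x)$.

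Replacing each indeterminate by that of its parent class turns $P_{h+1}(x)$ into $P_h(x)$. A nonzero minor at level $h$ therefore comes from a nonzero minor at level $h+1$, so independent sets stay independent under refinement. We can thus choose nested bases, from the coarsest level to the finest. The last basis has at most $\binom{p+q}p$ points and contains a survivor of every ban that has one.

Following Varadarajan & Xiao (2012b), remove this set and repeat. A point removed in round $i$ has $\kappa\ge i$. Summing over at most $n$ rounds gives the first bound.

*Second bound.* This adapts the batch recursion of Anonymous (2026, Lemma 14). Let $A_0=1$ and $A_p=q+qA_{p-1}$, so that $A_p\le3q^p$. We show by induction on $p$ that, after setting aside at most $pn/q$ points, the values $1/\kappa$ of the other points sum to at most $A_p$.

For $p=0$, every point has $\kappa=n$. Let $p\ge1$. If every ban has more than $n/q$ survivors, the sum is at most $q$. Otherwise, take a ban with at most $n/q$ survivors at the finest possible level $h$, and set its survivors aside. Split the other points into at most $q$ groups according to a banned class containing one of their tokens, and delete that token. Let $\kappa'$ refer to the resulting system on each group.

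Consider a ban that a grouped point $x$ survives. If it is finer than level $h$, it has more than $n/q$ survivors. If not, the deleted tokens of the group of $x$ all lie in one class, and that class is not banned. Hence $1/\kappa(x)\le q/n+1/\kappa'(x)$. Applying the induction hypothesis to each group proves the claim.

Finally, repeat on the points set aside, noting that restriction to a subset cannot increase $\kappa$. At most $1+\ln n/\ln(q/p)$ rounds are needed. ∎

### A.2 A dimension-free cover

Moving the origin to the nearest data point is an idea from terminal embeddings (Narayanan & Nelson, 2019). Projection onto a few data vectors is used similarly by Bucarelli et al. (2023). We also use the fact that $s$ real polynomials of degree at most two in $D$ variables have at most $(Cs)^D$ sign patterns, for an absolute constant $C$ (Pollack & Roy, 1993).

**Lemma 11.** *Fix points $x_1,\dots,x_N$, positive numbers $v_1,\dots,v_N$, and $\eta\in[N^{-1/2},1/100]$. There is a set $\mathcal N$ of vectors with $\log|\mathcal N|=O(kp^2\eta^{-2}\log(Np))$ and the following property. For all $Q$ and $\lambda>0$, the vector $G_i=\min\{1,\phi_Q(x_i)/(\lambda v_i)\}$ has some $\widetilde G\in\mathcal N$ with $|G_i-\widetilde G_i|\le C_z\eta G_i+1/N$ for all $i$.*

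*Proof.* It suffices to treat one flat $F=(a,J)$, since we can then take coordinatewise minima of $k$ vectors. Put $\ell=j+m+t$ and $r_i=\delta_t(x_i,F)$. Move the origin to a point $x_{i_0}$ that minimizes $r_i$. Then, for every $i$,

$$\operatorname{tail}_\ell(a)\le r_i,\qquad\operatorname{tail}_{2\ell}(x_i)\le2r_i .$$

Let $h=\ell+\lceil2\ell/\eta^2\rceil$. Write $a=a'+a''$, where $a'$ keeps the $h$ largest entries, at positions $H$. Write $x_i=x_i'+x_i''$, where $x_i'$ keeps the $2\ell+\lceil h/\eta^2\rceil$ largest entries, at positions $I_i$. Let $e_i$ be $x_i$ with its $2\ell$ largest entries set to zero. The tail bounds imply:

- $\|a''\|\le r_i$, and any $2\ell$ entries of $a''$ have norm at most $\eta r_i$;
- $\|e_i\|,\|x_i''\|\le2r_i$, and any $h$ entries of $x_i''$ have norm at most $2\eta r_i$.

There is a vector $w$ in the span of at most $\eta^{-2}$ of the $e_i$ such that $|\langle e_i,a''-w\rangle|\le\eta\|e_i\|\|a''\|$ for all $i$. To find it, repeatedly add a violating $e_i$ to the span and let $w$ be the projection of $a''$. Each step lowers $\|a''-w\|^2$ by more than $\eta^2\|a''\|^2$.

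*Approximation.* For $|Z|\le t$, let $U=J\cup M_{x_i}\cup Z$ and $R=\|x_i-a\|_{-U}\ge r_i$. Define

$$f_{i,Z}=\|x_i'-a'\|_{-U}^2+\|x_i''\|^2+\|a''\|^2-2\langle e_i,w\rangle .$$

We compare this with the identity

$$R^2=\|x_i'-a'\|_{-U}^2+\|x_i''\|_{-U}^2+\|a''\|_{-U}^2-2\langle x_i'',a'\rangle_{-U}-2\langle x_i,a''\rangle_{-U}.$$

Since $|U|\le\ell$ and $\|x_i'-a'\|_{-U}\le4R$, the differences are bounded as follows.

- Restoring $U$ in the second and third terms adds at most $5\eta^2R^2$.
- Only coordinates of $H\setminus I_i$ contribute to $\langle x_i'',a'\rangle_{-U}$. There $a'=a'-x_i'$, so its absolute value is at most $8\eta R^2$.
- At most $2\ell$ coordinates contribute to $\langle x_i-e_i,a''\rangle_{-U}$, all in $I_i\setminus H$. There $x_i-e_i=x_i'-a'$, so its absolute value is at most $4\eta R^2$.
- Passing from $\langle e_i,a''\rangle_{-U}$ to $\langle e_i,a''\rangle$, and then to $\langle e_i,w\rangle$, costs at most $2\eta R^2$ each time.

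Thus $|f_{i,Z}-R^2|\le33\eta R^2$, and $f_i=\min_Zf_{i,Z}$ lies in $(1\pm33\eta)r_i^2$. Let $\widetilde G_i$ be $\min\{1,f_i^{z/2}/(\lambda v_i)\}$ rounded down to a multiple of $1/N$. This has the required accuracy.

*Counting.* Choose $i_0$, which determines all of $I_i,x_i',x_i'',e_i$, and choose the indices spanning $w$. The set $I=\bigcup_i(I_i\cup M_{x_i})$ has size $(Np)^{O(1)}$. Permuting the coordinates outside $I$ in the pair $(a',J)$, with $w$ and $\|a''\|$ held fixed, changes no $f_i$. We may therefore place $H\cup J$ inside $I$ together with at most $h+j$ fixed further coordinates. Altogether there are $(Np)^{O(h)}$ discrete choices.

There remain $O(h)$ real parameters: the entries of $a'$, the coefficients of $w$, and the numbers $\|a''\|^2$ and $\lambda^{2/z}$. The minimum defining $f_i$ is attained with $Z\subseteq I_i\cup H$. So $\widetilde G$ is determined by the signs of the polynomials $f_{i,Z}-(\lambda v_iu/N)^{2/z}$ for $i,u\in[N]$ and such $Z$. There are $(Np)^{O(t)}$ of these, each of degree at most two. The number of vectors $\widetilde G$ is therefore $(Np)^{O(ht)}$, and $ht=O(p^2/\eta^2)$. ∎

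### A.3 Proof of Lemma 7

Let $\mathcal E$ be the supremum of $|g(C)-g(X)|$ over the functions in the lemma. It is a bounded random variable. Given the sample, let $\mathcal G$ be the set of vectors $G_i=g(x_i)/v_{x_i}\in[0,1]$. Each satisfies

$$\|G\|_2^2\le\sum_iG_i=\frac NV\,g(C)\le\Gamma^2,\qquad\text{where }\Gamma^2=\frac NV(1+\mathcal E)\ge1 .$$

Put $\rho=C_z\Gamma/\sqrt N$. By Lemma 11, the Euclidean covering number $K(u)$ of $\mathcal G$ at radius $u\in[\rho,\Gamma]$ satisfies $\log K(u)\lesssim_z kp^2(\Gamma/u)^2\log(Np)$. For independent random signs $\xi_i$, Dudley's truncated entropy bound gives

$$\mathbb E_\xi\sup_{G\in\mathcal G}\Big|\sum_i\xi_iG_i\Big|\lesssim\rho\sqrt N+\int_\rho^\Gamma\!\sqrt{\log 2K(u)}\,du\lesssim_z\Gamma p\sqrt k\,\log^{3/2}(Np).$$

Symmetrization and Jensen's inequality now yield

$$\mathbb E\,\mathcal E\lesssim_z p\sqrt{kV/N}\,\log^{3/2}(Np)\,\sqrt{1+\mathbb E\,\mathcal E}.$$

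For the stated $N$, this forces $\mathbb E\,\mathcal E\le\epsilon/10$. Markov's inequality finishes the proof. ∎

### A.4 Computing the scores in Theorem 8

Consider a nonempty optimal cluster with flat $(a,J)$. Let $U_x$ be the set of all coordinates ignored for $x$, and let $r_x=\|x-a\|_{-U_x}$. Start from the point $y$ of the cluster with least $r_y$. For each $s\in U_y$, overwrite $y_s$ with $x_s$, where $x$ has least $r_x$ among the cluster's points with $s\notin U_x$, if there are any.

The resulting vector $b$ satisfies $\|b-a\|_{-U_x}^2\le(p+1)r_x^2$ throughout the cluster. There are only $(nd)^{O(p)}$ candidates $(b,J)$ of this form. Enumerating $k$-tuples of them finds $Q_0$ with $\alpha=(1+\sqrt{p+1})^z$.

For each local instance, draw $O(e^t\log n)$ colorings. With high probability, every point is rainbow under at least an $e^{-t}/2$ fraction of them. For each coloring, compute $\kappa$ by enumerating the $(np)^{O(q)}$ bans. Give each point its smallest bound from Lemma 6, apply Lemma 3, and add $1/n$. These scores dominate the sensitivities and sum to $O(\alpha\Sigma)$, so Lemma 7 applies. ∎

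## B Proofs for the Lower Bounds

**Lemma 12.** *Suppose that $X$ consists of $K$ groups of identical points. Suppose also that each group has a query under which its cost is positive and at least ten times the cost of all other groups together. Then $S(X)\ge10K/11$, and every $1/4$-coreset meets every group.*

*Proof.* Each group contributes at least $10/11$ to $S(X)$. In a $1/4$-coreset, a group's own query limits its weight to $\frac54\cdot\frac{11}{10}=\frac{11}8$ times its size. If some group were absent, the coreset cost of its query would be at most $11/80$ of the true cost, a contradiction. ∎

### B.1 Proof of Lemma 9

We borrow the arrangement of scales and multiplicities from Anonymous (2026, Lemma 12). The new ingredient is that the position and the value of a corrupted entry can be tested separately.

*The input.* Let $A=20\nu+1$, $r_\tau=A^{2\tau/z}$ for $\tau\in[T]$, and $L=2r_T$. The coordinates consist of a cluster coordinate, a spare coordinate, a $j$-set $J_0$, $m$ missing blocks and $t$ corrupted blocks. Every block has $\nu$ coordinates.

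An address $\omega\in[\nu]^{p+1}$ lists a cluster number $c$, a value for each coordinate of $J_0$, a position in each block, and a value for each corrupted block. Its last component is the value for the last corrupted block. The point $x_{\omega,\tau}$ is defined as follows.

- Its cluster coordinate is $Lc$.
- On $J_0$ and at its corrupted positions, it equals $L$ times the listed value. In the last corrupted block, $r_\tau$ is added to this entry.
- It is missing at its positions in the missing blocks, and it is zero elsewhere.

Take $A^{T-\tau}$ copies of $x_{\omega,\tau}$. This gives at most $\nu^{p+1}A^T$ points.

Let $E_c$ be the flat that is free on $J_0$ and whose center has cluster coordinate $Lc$ and all other entries zero. A point of cluster $c$ has exactly $t$ discrepancies from $E_c$, each of size at least $L$.

*The query.* Fix $(\omega,\tau)$ with cluster number $c$. For a coordinate $s$ in $J_0$ or at a corrupted position of $\omega$, define the *probe* $(s,v)$ by modifying $E_c$. Set its center entry at $s$ to $v$. If $s\in J_0$, free the spare coordinate in place of $s$. Otherwise, set the spare entry to $L$.

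A point $x$ with the cluster and positions of $\omega$ has discrepancy $|x_s-v|$ from the probe at $s$. It has exactly $t$ other discrepancies, each at least $L$. Its distance therefore lies between $\min\{L,|x_s-v|\}$ and $|x_s-v|$.

Call a choice *wrong* if it differs from that of $\omega$. The query consists of:

1. the flat $E_{c'}$ for each wrong cluster $c'$;
2. for each wrong position $s$ in each block, $E_c$ with center entry $-L$ at $s$;
3. for each value component except the last, the probes $(s,Lv)$ at its coordinate $s$, for all wrong $v$;
4. for the last component, at coordinate $s$, the probes $(s,Lv)$ for all $v\in[\nu]$ and $(s,Lv+r_\tau)$ for all wrong $v$;
5. the flat $E_c$ with spare entry $r_\tau$.

These are $(p+2)(\nu-1)+2\le k$ flats. Repeat one of them if necessary.

*The costs.* The point $x_{\omega,\tau}$ has distance at least $L$ from the flats in items 1–3, at least $r_\tau$ from those in item 4, and exactly $r_\tau$ from item 5. Its group therefore costs $A^{T+\tau}$.

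Items 1–3 give cost zero to every point with a wrong component other than the last. This leaves $\nu$ addresses. Among them, item 4 gives cost zero to the other groups of scale $\tau$. Items 4 and 5 bound the distance at any other scale $\tau'$ by $\min\{r_{\tau'},r_\tau\}$, so such a group costs at most $A^{T+\tau-|\tau-\tau'|}$.

The other groups thus cost at most $2\nu A^{T+\tau}/(A-1)=A^{T+\tau}/10$ in total. Lemma 12 applies. ∎

### B.2 Proof of Lemma 10

We add scales and further centers to the antipodal example in Alon et al. (2024, Proposition 2.1). In $\mathbb R^{t+1}$ we have $\delta_t(x,a)=\min_s|x_s-a_s|$. Let $r_\tau=21^{2\tau/z}$. For $\omega\in\{0,\dots,k\}^{t-1}$ and $\tau\in[T]$, take $21^{T-\tau}$ copies of $(r_T\omega,r_\tau,0)$.

For the group $(\omega,\tau)$, use the centers $(r_T\omega^{(i)},0,r_\tau)$ for $i\in[k]$, where $\omega^{(i)}=\omega+i\mathbf 1\bmod(k+1)$. A point with another address agrees with some center in some coordinate, so it costs zero. A point of the group $(\omega,\tau')$ has distance $\min\{r_{\tau'},r_\tau\}$. The other groups therefore cost at most $2/20$ of the chosen group's cost, and Lemma 12 applies. ∎

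## C Relaxing the Budget

Let $j=m=0$, and write $\phi^t_Q$ to display the budget. For $t'\ge t$, a weighted subset $C$ is an *$(\epsilon,t')$-coreset* if, for all $Q$,

$$(1-\epsilon)\,\phi_Q^{t'}(X)\le\phi_Q^t(C)\qquad\text{and}\qquad\phi_Q^{t'}(C)\le(1+\epsilon)\,\phi_Q^t(X).\tag{2}$$

For $t'=t$ this is the usual definition. Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1/2)$.

### C.1 Upper bound

**Theorem 13.** *If $t'\ge(2+\gamma)t$, every input has an $(\epsilon,t')$-coreset $C$ of size*

$$\widetilde O_{z,\gamma}\big((k+1)^{2+512/\gamma^2}\,t^2\epsilon^{-2}\log n\big)$$

*that also satisfies $\min_Q\phi_Q^t(C)\le(1+\epsilon)\min_Q\phi_Q^t(X)$.*

In particular, a minimizer $\widehat Q$ of $\phi_Q^t(C)$ has $\phi^{t'}_{\widehat Q}(X)\le\frac{1+\epsilon}{1-\epsilon}\min_Q\phi_Q^t(X)$.

We first control the maximum distance. Like Har-Peled & Mahabadi (2017), we cap the contribution of each coordinate. Our cap yields a squared Hilbert distance, which permits a radius argument in the style of Bădoiu & Clarkson (2003). The factor two is the square of the factor $\sqrt2$ familiar from farthest-neighbor search (Goel et al., 2001).

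**Lemma 14.** *If $t'\ge(2+\gamma)t$, there is a nonempty $R\subseteq X$ with $|R|\le(k+1)^{1+512/\gamma^2}$ such that, for all $Q$,*

$$\max_{x\in X}\phi^{t'}_Q(x)\le(28/\gamma)^z\max_{y\in R}\phi_Q^t(y).$$

*Proof.* Let $\beta=\gamma/8$ and $\tau=(1+\beta)t$. For $r\in2^{\mathbb Z}$, define

$$h_r(x,y)=\sum_s\big(1-e^{-(x_s-y_s)^2/r^2}\big).$$

The Gaussian kernel is positive definite, so $h_r$ is a squared Hilbert distance. It is nonincreasing in $r$.

*Construction.* Start a list with any point of $X$. Call $x$ *exposed at scale $r$* if there are centers $a_1,\dots,a_k$ such that $\min_ih_r(y,a_i)\le\tau$ for all listed $y$, while $\min_ih_r(x,a_i)>2(1+\beta)\tau$. No point is exposed at very large scales, because $h_r$ tends to zero on $X\times X$.

While some point is exposed, append a point exposed at the largest possible scale. Listed points are never exposed, so the process ends. Let $R$ be the final list. Appending a point creates no new exposure, so the scales are nonincreasing along the list. Give the first point the scale of the second, if there is one.

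*Size.* For a sublist $W$, let $\varrho(W)$ be its squared circumradius in the Hilbert embedding at the scale of its last point. At scale $r$, the squared circumradius equals $\max_\mu\frac12\sum_{x,y}\mu_x\mu_yh_r(x,y)$, where $\mu$ ranges over probability vectors on $W$. It is therefore nonincreasing in $r$.

Suppose that $|W|\ge2$, and let $x$ be its last point. The centers that exposed $x$ split $W\setminus\{x\}$ into at most $k$ parts, each with $\varrho\le\tau$. We claim that if $\varrho(W)\le\tau$, then each part has $\varrho\le\varrho(W)-\beta^2\tau/8$.

Work in the embedding at the scale of $x$. Let $c$ be the circumcenter of $W$, and let $b$ be the center that covers the part. From $2(1+\beta)\tau<\|x-b\|^2\le2\varrho(W)+2\|b-c\|^2$ we get

$$\|b-c\|^2\ge K:=(1+\beta)\tau-\varrho(W),\qquad 0\le K\le2\tau.$$

For $y$ in the part and $\theta=\beta/4$,

$$\|y-(1-\theta)c-\theta b\|^2\le(1-\theta)\varrho(W)+\theta\tau-\theta(1-\theta)K=\varrho(W)-\theta\beta\tau+\theta^2K .$$

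The right side is at most $\varrho(W)-\beta^2\tau/8$. Passing to the part's own scale, which is no smaller, proves the claim.

Repeated splitting therefore arranges $R$ in a tree with one point per node, at most $k$ children per node, and depth at most $1+8/\beta^2$. This gives the size bound.

*Approximation.* Fix centers and any $\rho>\max_{y\in R}\min_i\delta_t(y,a_i)$. Choose $r$ with $\rho\le r\sqrt{\beta t}<2\rho$. Every $y\in R$ then has $\min_ih_r(y,a_i)\le t+\rho^2/r^2\le\tau$. Since no point is exposed, every $x\in X$ has a center $a$ with $h_r(x,a)\le2(1+\beta)^2t$.

Let $\psi_s$ be the summands of $h_r(x,a)$. Discard the coordinates with $\psi_s>1/(1+\beta)$. There are at most $2(1+\beta)^3t\le(2+\gamma)t\le t'$ of them. Each remaining coordinate satisfies

$$(x_s-a_s)^2/r^2=-\ln(1-\psi_s)\le\psi_s(1+\beta)/\beta.$$

Summing gives $\delta_{t'}(x,a)^2\le3tr^2/\beta\le12\rho^2/\beta^2\le(28\rho/\gamma)^2$. ∎

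*Proof of Theorem 13.* Both conditions in (2) weaken as $t'$ grows, so we may assume $t'\le3t$. Put $D=(28/\gamma)^z$. Peel $X$ into layers by applying Lemma 14 repeatedly. If $x$ lies in layer $i$, then for every $Q$,

$$\text{each of the layers }1,\dots,i\text{ contains a point }y\text{ with }\phi_Q^t(y)\ge\phi_Q^{t'}(x)/D.\tag{3}$$

Let $Q^*$ be optimal for budget $t$. For $x$ in layer $i$, set $v_x=D/i+\phi^t_{Q^*}(x)/\phi^t_{Q^*}(X)$. Then $V\le1+D(k+1)^{1+512/\gamma^2}(1+\ln n)$. With probability at least $0.8$, a sample of the stated size satisfies Lemma 7 for both budgets $t$ and $t'$. Fix such a sample. Each claim below is trivial if its normalizing cost is zero.

For the second inequality in (2), use budget $t'$ and $\lambda=\phi_Q^t(X)$. By (3) no truncation occurs, and $g(X)\le1$. Hence $\phi_Q^{t'}(C)\le(1+\epsilon)\lambda$. Budget $t$ with $Q=Q^*$ and $\lambda=\phi^t_{Q^*}(X)$ likewise gives the bound on the optimum.

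For the first inequality, let $g_\lambda(x)=\min\{v_x,\phi_Q^t(x)/\lambda\}$ and $\lambda_0=\phi_Q^{t'}(X)$. We claim that $g_{\lambda_0}(X)\ge1$. This is immediate if $\phi_Q^{t'}(x)/\lambda_0\le v_x$ for all $x$. Otherwise some $x$, in layer $i$, has $\phi_Q^{t'}(x)/\lambda_0>D/i$. Then (3) supplies $i$ points with $g_{\lambda_0}\ge1/i$, which proves the claim.

By continuity, some $\lambda\ge\lambda_0$ has $g_\lambda(X)=1$. Therefore $\phi_Q^t(C)\ge\lambda g_\lambda(C)\ge(1-\epsilon)\lambda_0$. ∎

### C.2 Lower bound

This direction uses the pairing of codewords with their antipodes from Alon et al. (2024, Section 3).

**Theorem 15.** *If $t\le t'\le(2-\gamma)t$, there is a set $X\subseteq\{0,1\}^{t'+1}$ with $|X|\ge e^{\gamma^2t/8}$ such that, already for $k=1$, every $(\epsilon,t')$-coreset contains all of $X$.*

*Proof.* Let $X$ be a maximal set with pairwise Hamming distances greater than $t'-t$. We have $t'-t\le(1/2-\gamma/4)(t'+1)$. By Hoeffding's inequality, a ball of radius $t'-t$ occupies at most an $e^{-\gamma^2t/8}$ fraction of the cube. Maximality then gives the size bound.

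For $x\in X$, take the center $\mathbf 1-x$. It differs from every other point of $X$ in at most $t$ coordinates, and from $x$ in $t'+1$ coordinates. If $x\notin C$, then $\phi^t_Q(C)=0<\phi_Q^{t'}(X)$, contradicting (2). ∎
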